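# The Flattest Minima of Deep Networks at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The top eigenvalue of the Hessian describes how a minimum responds to infinitesimal changes in the weights. For deep linear networks with a quadratic loss, its least value over the global minima is known. In this paper, we solve the same problem for perturbations of any size. We give an exact formula for the least worst-case increase of the loss over a ball of radius $\rho$, for every radius, depth and input covariance, along with a minimum that attains it. The known Hessian formulas are the leading term of this formula as $\rho\to0$. We then show that the flattest networks have equal gains and coupled layers along one signal path, and that for typical non-white data they change with the radius. For white data and for autoencoders, the formula survives arbitrarily narrow hidden layers. Finally, we prove an exact counterpart for wide ReLU networks, under a separation condition on the inputs.

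## 1. Introduction

A deep network can implement one function with many different weights, and training procedures prefer some of these implementations to others. Flatness is a central reason. Gradient descent with step size $\eta$ is linearly stable only at minima whose top Hessian eigenvalue is at most $2/\eta$ (Wu et al., 2018). Sharpness-aware training explicitly penalizes the largest loss in a ball around the weights (Foret et al., 2021). It is therefore natural to ask how flat a global minimum can be, and which networks reach this limit.

For the Hessian of a linear network, the answer is known. Mulayoff and Michaeli (2020) proved that with white data, depth $m$ and optimal end-to-end map $T$, the least top eigenvalue is $2m\,\sigma_{\max}(T)^{2(1-1/m)}$. They conjectured a formula for general data, which Fang et al. (2026) recently proved. However, the loss is a polynomial of degree $2m$, and these results control only its quadratic term. They do not say how large a perturbation the flattest network can withstand, or whether it remains the flattest at a positive radius.

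Here we determine the flattest minima at every radius. We first derive their exact sharpness, which contains both earlier formulas as a limit. At a fixed radius, this sharpness grows like $e^{2\rho\sqrt m}$, whereas the Hessian predicts linear growth in $m$. We then describe the optimal networks, and show that typically no single minimum is optimal on an interval of radii. Lastly, we treat networks with bottlenecks and networks with ReLU activations. In these two settings, our results lie outside the earlier theorems even in the Hessian limit.

## 2. Problem Setting and Motivation

Let $m\ge2$, let $W_k\in\mathbb R^{d_k\times d_{k-1}}$ for $k=1,\dots,m$, and write $w=(W_1,\dots,W_m)$ and $M(w)=W_m\cdots W_1$. The loss is
$$\ell(w)=\hat{\mathbb E}\,\|y-M(w)x\|^2,$$
where $\hat{\mathbb E}$ averages over examples $\{(x_i,y_i)\}_{i=1}^n$. We set
$$\Sigma=\hat{\mathbb E}[xx^T],\qquad T=\hat{\mathbb E}[yx^T]\,\Sigma^{\dagger},\qquad Z=T\Sigma^{1/2}.$$
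The matrix $\Sigma$ may be singular, and we exclude only the trivial case $Z=0$. Completing the square gives
$$\ell(w)=\|M(w)\Sigma^{1/2}-Z\|_F^2+\text{const}.\tag{1}$$
Let $\Omega$ be the set of global minima. For $w\in\Omega$ and $\rho>0$, the *sharpness at radius $\rho$* is
$$S_\rho(w)=\max_{\|\Delta\|\le\rho}\ \ell(w+\Delta)-\ell(w),\qquad \|\Delta\|^2=\sum_{k=1}^m\|\Delta_k\|_F^2 .\tag{2}$$
We denote by $\Omega_\rho$ the set of minimizers of $S_\rho$ over $\Omega$.

The quantity (2) is the penalty used in sharpness-aware training. It is also the worst damage that a weight error of norm at most $\rho$ can cause. Moreover, it determines the top eigenvalue of the Hessian $H_w$, because Taylor's theorem gives
$$S_\rho(w)=\tfrac12\lambda_{\max}(H_w)\,\rho^2+O(\rho^3)\qquad(\rho\to0),\tag{3}$$
uniformly on bounded subsets of $\Omega$. Throughout, $\delta=\rho/\sqrt m$ is the budget of each layer when $\rho$ is split evenly, and $\|\cdot\|_2$ is the spectral norm.

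## 3. Warm-Up: Scalar Networks

Suppose that all dimensions equal one, and let $a=\Sigma^{1/2}$. Two elementary inequalities settle this case. First, for $\gamma_1,\dots,\gamma_m>0$,
$$\prod_k(\gamma_k+\delta)\ \ge\ \Big(\big(\textstyle\prod_k\gamma_k\big)^{1/m}+\delta\Big)^m,\tag{4}$$
with equality if and only if the $\gamma_k$ are all equal. This is Jensen's inequality for the strictly convex function $s\mapsto\log(e^s+\delta)$. Second, for $g,\delta_k\ge0$ with $\sum_k\delta_k^2\le m\delta^2$, the inequalities between the geometric, arithmetic and quadratic means give
$$\prod_k(g+\delta_k)\le(g+\delta)^m.\tag{5}$$

At any global minimum, we can increase the magnitude of each weight by $\delta$. By (4), this moves the product by at least $(|T|^{1/m}+\delta)^m-|T|$. If all weights have magnitude $|T|^{1/m}$, then expanding the product and using (5) shows that no perturbation moves it further. Hence $\min_\Omega S_\rho=\psi_\rho(a,a|T|)^2$, where
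$$\psi_\rho(a,b)=\Big(b^{1/m}+\frac{\rho}{\sqrt m}\,a^{1/m}\Big)^m-b=\sum_{j=1}^m\binom mj\delta^j\,a^{j/m}\,b^{1-j/m}.\tag{6}$$

This example has three features that will reappear.

1. **One function.** The answer depends on an input size $a$ and an output size $b$ through $\psi_\rho$, which is nondecreasing in both and homogeneous of degree one.
2. **Equal gains.** In a flattest network, all layers amplify the signal by the same factor.
3. **Range of the Hessian.** The Hessian sees only the term $j=1$ in (6). In a deep network, this term dominates only when $\rho\ll1/\sqrt m$.

## 4. Main Results

In higher dimensions, different inputs have different gains. A perturbation can exploit several inputs at once, and can divide its budget unevenly among the layers. Nevertheless, a single input turns out to determine the answer. Until Theorem 4, we make one assumption.

**A1.** Every width $d_k$ is at least $r=\operatorname{rank}T$.

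Under A1, $\Omega=\{w:M(w)\Sigma^{1/2}=Z\}$. Define the data ellipsoid
$$\mathcal E=\{\Sigma^{1/2}z:\|z\|\le1\}.$$
We call $\xi$ a *critical input at radius $\rho$* if it maximizes $\psi_\rho(\|\xi\|,\|T\xi\|)$ over $\mathcal E$.

We use a one-parameter family of minima from Fang et al. (2026). Let $V_k\in\mathbb R^{d_k\times r}$, $k=1,\dots,m$, have orthonormal columns, with those of $V_m$ spanning the range of $T$. For $g>0$, define $w(g)\in\Omega$ by
$$W_1=g^{1-m}\,V_1V_m^TT,\qquad W_k=g\,V_kV_{k-1}^T\quad(2\le k\le m).\tag{7}$$

We also need to follow a signal through a network. Given $w$ and $\xi$ with $M(w)\xi\ne0$, put $h_0=\xi/\|\xi\|$ and, for $k=1,\dots,m$,
$$\gamma_k=\|W_kh_{k-1}\|,\qquad h_k=W_kh_{k-1}/\gamma_k,\qquad \Delta^\xi_k=\delta\,h_kh_{k-1}^T .\tag{8}$$
Thus $\gamma_k$ is the gain of layer $k$ on this signal. The perturbation $\Delta^\xi$ has norm $\rho$ and raises every gain by $\delta$.

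**Theorem 1 (Least sharpness at every radius).** *Assume A1. For every $\rho>0$,*
$$\boxed{\ \min_{w\in\Omega}S_\rho(w)=\max_{\xi\in\mathcal E}\left[\Big(\|T\xi\|^{1/m}+\frac{\rho}{\sqrt m}\|\xi\|^{1/m}\Big)^m-\|T\xi\|\right]^2 .\ }\tag{9}$$
*All critical inputs $\xi$ give the same value $g_\rho=(\|T\xi\|/\|\xi\|)^{1/m}>0$, and $w(g_\rho)\in\Omega_\rho$. For every $w\in\Omega_\rho$ and every critical input $\xi$, the perturbation $\Delta^\xi$ attains the maximum in (2).*

For white data, a top right singular vector of $T$ is critical at all radii, and (9) reads
$$\min_{w\in\Omega}S_\rho(w)=\left[\Big(\sigma_{\max}(T)^{1/m}+\frac\rho{\sqrt m}\Big)^m-\sigma_{\max}(T)\right]^2 .\tag{10}$$
Twice the coefficient of $\rho^2$ in (10) is the formula of Mulayoff and Michaeli (2020). For general data we obtain the following (see App. III).

**Corollary 1.** *Assume A1.*

i. *The least top eigenvalue of the Hessian over $\Omega$ is $\ 2m\max_{\xi\in\mathcal E}\|\xi\|^{2/m}\|T\xi\|^{2(1-1/m)}$.*

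ii. *For $c>0$, the largest radius at which some global minimum satisfies $S_\rho\le c^2$ is*
$$\sqrt m\,\min_{\xi\in\mathcal E\setminus\{0\}}\frac{(\|T\xi\|+c)^{1/m}-\|T\xi\|^{1/m}}{\|\xi\|^{1/m}} .$$

iii. *For fixed data and fixed $\rho$, as $m\to\infty$,*
$$\min_{\Omega}S_\rho=(1+o(1))\,\|Z\|_2^2\;e^{2\rho\sqrt m-\rho^2}.$$

Part (i) is the formula of Fang et al. (2026). Part (ii) gives the exact width of the widest minimum at any loss tolerance. Part (iii) shows that, at a fixed radius, depth is far more costly than the Hessian suggests.

We next ask what all the networks in $\Omega_\rho$ have in common (see App. II).

**Theorem 2 (Equal gains and coupling).** *Assume A1. Let $w\in\Omega_\rho$, let $\xi$ be a critical input, and define $h_k$ by (8). Then:*

i. *$W_kh_{k-1}=g_\rho h_k$ for $1\le k\le m$.*

ii. *$W_k^Th_k=g_\rho h_{k-1}$ for $2\le k\le m$.*

The critical input is thus amplified equally by all layers, and after the first layer it travels along singular vectors. This is the structure known in the Hessian case (Mulayoff and Michaeli, 2020; Fang et al., 2026). At positive radii, however, the input and its gain vary with $\rho$ (see App. III).

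**Theorem 3 (Dependence on the radius).** *Assume A1. The gain $g_\rho$ is nonincreasing in $\rho$. If $\Sigma$ and $Z^TZ$ have no common eigenvector outside $\ker Z$, then $g_\rho$ is strictly decreasing, and each global minimum belongs to $\Omega_\rho$ for at most $\operatorname{rank}T$ values of $\rho$.*

For such data, a minimum with the least Hessian eigenvalue is suboptimal at all but finitely many radii. In particular, (9) is not the sharpness profile of any single network.

Finally, we drop A1. With a bottleneck, the network cannot implement $T$, and perturbations interact with the part of the target that was not fitted. For several standard problems, this interaction does not change the answer (see App. IV).

**Theorem 4 (Arbitrary widths).** *Let the hidden widths be any positive integers. Let $a_+=\|\Sigma^{1/2}\|_2$, and let $a_-$ be the least value of $\|\Sigma^{1/2}v\|$ over the unit top right singular vectors $v$ of $Z$. Then for every $\rho>0$,*
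$$\psi_\rho(a_-,\|Z\|_2)^2\ \le\ \inf_{w\in\Omega}S_\rho(w)\ \le\ \psi_\rho(a_+,\|Z\|_2)^2 .$$
*If $a_-=a_+$, then (9) holds without A1, one minimum attains it at all radii, and*
$$\min_{w\in\Omega}\lambda_{\max}(H_w)=2m\,a_+^{2/m}\,\|Z\|_2^{2(1-1/m)} .$$

The condition $a_-=a_+$ holds for white data, so (10) needs no assumption on the widths. It also holds for autoencoders with any covariance, since $y=x$ gives $Z=\Sigma^{1/2}$.

## 5. Proof of Theorem 1

We first show that every minimum is vulnerable to the perturbation (8). We then show that at $w(g_\rho)$ nothing is worse.

**Lemma 1.** *Let $M=M(w)$, suppose $M\xi\neq0$, and let $M'=M(w+\Delta^\xi)$. Then*
$$\|(M'-M)\xi\|\ge\psi_\rho(\|\xi\|,\|M\xi\|),$$
*with equality if and only if $\gamma_1=\dots=\gamma_m$. Moreover, the range of $M'-M$ is spanned by $M\xi$.*

*Proof.* We have $(W_k+\Delta_k^\xi)h_{k-1}=(\gamma_k+\delta)h_k$. Therefore
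$$(M'-M)\xi=\|\xi\|\Big(\prod_k(\gamma_k+\delta)-\prod_k\gamma_k\Big)h_m .$$
Since $\prod_k\gamma_k=\|M\xi\|/\|\xi\|$, the inequality and its equality case follow from (4). For the last claim, write
$$M'-M=\sum_{k=1}^m W_m\cdots W_{k+1}\,\Delta^\xi_k\,(W_{k-1}+\Delta^\xi_{k-1})\cdots(W_1+\Delta^\xi_1),$$
and note that $W_m\cdots W_{k+1}h_k$ is a multiple of $h_m$. ∎

Let $w\in\Omega$ and $\xi=\Sigma^{1/2}z$, with $\|z\|\le1$ and $T\xi\ne0$. Then $M\xi=T\xi$, so (1) and Lemma 1 give
$$S_\rho(w)\ \ge\ \|(M'-M)\Sigma^{1/2}\|_F^2\ \ge\ \|(M'-M)\xi\|^2\ \ge\ \psi_\rho(\|\xi\|,\|T\xi\|)^2 .\tag{11}$$

The matching upper bound rests on two lemmas, proved in App. I. The first controls all input directions, and the second controls all ways of dividing the budget among the layers. They fit together because they involve the same weight. For $\varepsilon>0$, put
$$\Psi(\varepsilon)=(1+\varepsilon)^m-1,\qquad \theta(\varepsilon)=\frac{\varepsilon(1+\varepsilon)^{m-1}}{\Psi(\varepsilon)}=\Big(\sum_{j=0}^{m-1}(1+\varepsilon)^{-j}\Big)^{-1}\in(0,1).\tag{12}$$

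**Lemma 2.** *Let $\xi$ be a critical input, $a=\|\xi\|$ and $b=\|T\xi\|$. Then $a,b>0$, and with $\varepsilon=\delta(a/b)^{1/m}$ and $\theta=\theta(\varepsilon)$,*
$$\frac{\theta}{a^2}\,\Sigma+\frac{1-\theta}{b^2}\,Z^TZ\ \preceq\ I .\tag{13}$$

**Lemma 3.** *Let $\varepsilon>0$ and $\theta=\theta(\varepsilon)$. Suppose that $\varepsilon_k\ge0$ and $\sum_{k=1}^m\varepsilon_k^2\le m\varepsilon^2$, and let $\kappa=\prod_{k=2}^m(1+\varepsilon_k)$. Then*
$$\frac{(\kappa\varepsilon_1)^2}{\theta}+\frac{(\kappa-1)^2}{1-\theta}\ \le\ \Psi(\varepsilon)^2 .\tag{14}$$

We also use a standard product estimate. If $\|N_k\|_2\le g_k$ and $\|D_k\|_F\le\delta_k$, then
$$\Big\|\prod_k(N_k+D_k)-\prod_kN_k\Big\|_F\le\prod_k(g_k+\delta_k)-\prod_kg_k .\tag{15}$$
Indeed, each term of the expanded difference contains some $D_k$. Bound that factor in Frobenius norm and the others in spectral norm.

Fix a critical input, with $a,b,\varepsilon,\theta$ as in Lemma 2, and put $g=(b/a)^{1/m}$. Then $\varepsilon=\delta/g$ and $\psi_\rho(a,b)=b\,\Psi(\varepsilon)$. Consider $w=w(g)$ and any $\Delta$ with $\|\Delta\|\le\rho$. The numbers $\varepsilon_k=\|\Delta_k\|_F/g$ satisfy the hypothesis of Lemma 3. Let
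$$B=W_m\cdots W_2,\qquad B'=(W_m+\Delta_m)\cdots(W_2+\Delta_2).$$
By (7) and (15), $\|B'\|_2\le g^{m-1}\kappa$ and $\|B'-B\|_F\le g^{m-1}(\kappa-1)$.

The increase in loss is $\|F\|_F^2$, where
$$F=B'\Delta_1\Sigma^{1/2}+(B'-B)W_1\Sigma^{1/2}.$$
Take any $G$ of the same size as $F$ with $\|G\|_F=1$, and set
$$\alpha=\|\Sigma^{1/2}G^T\|_F/a,\qquad\beta=\|ZG^T\|_F/b .$$
By (13), $\theta\alpha^2+(1-\theta)\beta^2\le1$. Since $V_1V_m^T$ is an isometry on the range of $Z$, we have $\|W_1\Sigma^{1/2}G^T\|_F=g^{1-m}b\beta$. Using $g^ma=b$, we obtain
$$
\begin{aligned}
\langle G,F\rangle&\le\|B'\Delta_1\|_F\,\|\Sigma^{1/2}G^T\|_F+\|B'-B\|_F\,\|W_1\Sigma^{1/2}G^T\|_F\\
&\le b\,\big[\kappa\varepsilon_1\alpha+(\kappa-1)\beta\big]\\
&\le b\left[\frac{(\kappa\varepsilon_1)^2}{\theta}+\frac{(\kappa-1)^2}{1-\theta}\right]^{1/2}\ \le\ b\,\Psi(\varepsilon).
\end{aligned}
$$
The last line uses the Cauchy–Schwarz inequality and then Lemma 3. Maximizing over $G$ and $\Delta$ gives $S_\rho(w(g))\le\psi_\rho(a,b)^2$. Together with (11), this proves (9) and shows that $w(g)\in\Omega_\rho$.

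Consequently, for every $w\in\Omega_\rho$ and every critical input $\xi$, all inequalities in (11) are equalities. The first equality says that $\Delta^\xi$ is a worst perturbation. By Lemma 1, the last says that
$$\gamma_1=\dots=\gamma_m=(\|T\xi\|/\|\xi\|)^{1/m}.\tag{16}$$
In the network $w(g)$, every input with $T\xi\ne0$ has $\gamma_m=g$. Hence (16) shows that all critical inputs give the same gain, which completes the proof. ∎

## 6. Nonlinear Networks

Definition (2) requires no derivatives, so it applies directly to ReLU networks
$$f_w(x)=W_m\,\phi\big(W_{m-1}\cdots\phi(W_1x)\big),\qquad\phi(t)=\max\{t,0\},$$
with loss $\ell(w)=\hat{\mathbb E}\|y-f_w(x)\|^2$. We take $n\ge2$ and nonzero labels. Our lower bound holds for all interpolating networks. To match it, we use the following condition.

**A2.** Every hidden width is at least $n$, and for each $i$ there is a vector $s_i$ with $s_i^Tx_i=0$ and $s_i^Tx_j<0$ for all $j\ne i$.

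Such vectors exist when the inputs are linearly independent. They also exist for any number of distinct inputs $\tilde x_i$ of equal norm when the first layer has a bias. In that case $x_i=(\tilde x_i,1)$, and we may take $s_i=(\tilde x_i,-\|\tilde x_i\|^2)$.

**Theorem 5 (ReLU networks).** *Every ReLU network with $\ell(w)=0$ satisfies, for all $\rho>0$,*
$$S_\rho(w)\ \ge\ \frac1n\max_i\ \psi_\rho(\|x_i\|,\|y_i\|)^2 .\tag{17}$$
*Under A2, the minimal loss is zero, and for every $\rho>0$ some global minimum attains (17). In that case, the least value of $\lambda_{\max}(H_w)$ over the twice differentiable global minima is*
$$\frac{2m}{n}\,\max_i\ \|x_i\|^{2/m}\,\|y_i\|^{2(1-1/m)} .\tag{18}$$

The proof is in App. V. To compare with the linear case, collect the examples in the columns of $X$ and $Y$, and suppose that $Y=TX$. Then (9) equals
$$\frac1n\max_{\|c\|=1}\psi_\rho(\|Xc\|,\|Yc\|)^2,$$
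and (17) is the same expression with $c$ restricted to coordinate vectors. A linear network is therefore limited by the worst combination of examples, while a wide ReLU network is limited only by the worst single example.

## 7. Related Work

**Hessian sharpness of linear networks.** The closest works are Mulayoff and Michaeli (2020) and Fang et al. (2026), which solve the limit $\rho\to0$ under A1, for white and for general data respectively. From the latter we take the family (7), the notion of a critical input, and the intermediate-value argument in a top eigenspace that ends the proof of Lemma 2. In that limit, the worst perturbation solves an eigenvalue problem. At a positive radius, it maximizes a polynomial of degree $2m$, and the weight (12) and Lemma 3 are what make an exact solution possible. Marion and Chizat (2024) gave earlier bounds for one output and general covariance. Kamber and Parhi (2025) studied the top eigenvalue at arbitrary minima for white data, and Xu et al. (2026) computed the least Hessian trace.

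**Flatness in a neighborhood.** Measuring flatness over a region goes back to Hochreiter and Schmidhuber (1997). Keskar et al. (2017) used the largest loss in a box, and Foret et al. (2021) used the Euclidean ball of (2). Josz (2025) compared minima through their maximal variation on small balls, and characterized the flat ones in two-factor matrix factorization. Product estimates like (15) are standard in perturbation bounds for networks (Neyshabur et al., 2018). They bound the sharpness of a given network from above, whereas we identify the exact optimum over all minima.

**Flat ReLU networks.** Wen et al. (2023) showed that a two-layer ReLU network with biases can minimize the Hessian trace by assigning one neuron to each example. Our construction in Theorem 5 follows this idea, with one path per example. We show that it is exactly optimal for worst-case sharpness, at every depth and radius.

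## 8. Conclusion

We determined how flat a global minimum of a deep linear network can be under perturbations of any size. The known Hessian formulas are the first term of one explicit expression, and the networks attaining it typically vary with the radius. The same expression governs bottleneck networks on white data, linear autoencoders, and wide ReLU networks on separated inputs. Two cases are not settled exactly. For bottlenecks with $a_-<a_+$ we have two-sided bounds, and for ReLU networks outside A2 we have only the lower bound.

---

# Supplementary Material

## I. The Lemmas Used in the Proof of Theorem 1

### I.1 Proof of Lemma 2

Consider the compact convex set
$$\mathcal K=\big\{(\operatorname{tr}\Sigma P,\ \operatorname{tr}Z^TZP):\ P\succeq0,\ \operatorname{tr}P\le1\big\}$$
and the function $f(p,q)=\psi_\rho(\sqrt p,\sqrt q)$. Taking $P=zz^T$ shows that $\mathcal K$ contains $(\|\xi\|^2,\|T\xi\|^2)$ for every $\xi\in\mathcal E$.

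Let $(p,q)$ be any maximizer of $f$ on $\mathcal K$. The maximum is positive, so $p>0$. Suppose that $q=0$. Since $Z\ne0$, we can move a small fraction $s$ of the way to a point of $\mathcal K$ with positive second coordinate. In (6), the term $j=m$ then drops by at most $O(s)$. The term $j=m-1$ rises from zero to order $s^{1/(2m)}$, and the other terms do not decrease. This contradicts maximality, so $q>0$.

Thus $f$ is differentiable at $(p,q)$. With $\theta=\theta\big(\delta(p/q)^{1/(2m)}\big)$, differentiating (6) gives
$$p\,\partial_pf=\tfrac12\theta f,\qquad q\,\partial_qf=\tfrac12(1-\theta)f .$$
First-order optimality on the convex set $\mathcal K$ yields $\theta p'/p+(1-\theta)q'/q\le1$ for all $(p',q')\in\mathcal K$. Equivalently,
$$L:=\frac\theta p\,\Sigma+\frac{1-\theta}{q}\,Z^TZ\preceq I .$$

It remains to show that critical inputs give maximizers on $\mathcal K$. Let $P$ represent $(p,q)$. Then $\operatorname{tr}LP=1$, so $\operatorname{tr}P=1$ and the range of $P$ lies in $\mathcal V=\ker(I-L)$. Hence $p$ is a convex combination of values of $z^T\Sigma z$ at unit vectors of $\mathcal V$. These values form an interval, so some unit $z\in\mathcal V$ has $z^T\Sigma z=p$. The identity $z^TLz=1$ then gives $\|Zz\|^2=q$.

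The maxima over $\mathcal K$ and over $\mathcal E$ therefore coincide. So for every critical input, $(a^2,b^2)$ maximizes $f$ on $\mathcal K$, and the conclusions above apply to it. ∎

### I.2 Proof of Lemma 3

Let $s=\frac1{m-1}\sum_{k\ge2}\varepsilon_k^2$, which lies in $J=[0,m\varepsilon^2/(m-1)]$. Then
$$\kappa\le K(s):=(1+\sqrt s)^{m-1},\qquad\varepsilon_1\le e(s):=\sqrt{m\varepsilon^2-(m-1)s}.$$
The left side of (14) is nondecreasing in $\kappa\ge1$ and in $\varepsilon_1\ge0$. It is therefore at most
$$\Phi(s)=\frac{(K(s)e(s))^2}{\theta}+\frac{(K(s)-1)^2}{1-\theta}=K(s)^2\left[\frac{e(s)^2}{\theta}+\frac{\chi(\sqrt s)^2}{1-\theta}\right],$$
where $\chi(t)=1-(1+t)^{-(m-1)}$.

We claim that $\log\Phi$ is concave on $J$. The function $\chi$ is increasing and concave with $\chi(0)=0$. Hence $\chi'(t)$ and $\chi(t)/t$ are both nonnegative and nonincreasing, and so
$$\frac{d}{ds}\chi(\sqrt s)^2=\chi'(\sqrt s)\,\frac{\chi(\sqrt s)}{\sqrt s}$$
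is nonincreasing. Since $e(s)^2$ is affine, the bracket is concave, and it is positive on $J$. The function $\log K$ is also concave, which proves the claim.

At the interior point $s=\varepsilon^2$, definition (12) gives $Ke=\theta\Psi(\varepsilon)$ and $K-1=(1-\theta)\Psi(\varepsilon)$. Therefore
$$\Phi(\varepsilon^2)=\Psi(\varepsilon)^2,\qquad\Phi'(\varepsilon^2)=2\Psi(\varepsilon)\,\frac{d}{ds}\Big[K(s)\big(1+e(s)\big)\Big]_{s=\varepsilon^2}.$$
By (5), $K(s)(1+e(s))\le(1+\varepsilon)^m$ on $J$, with equality at $s=\varepsilon^2$. Hence $\Phi'(\varepsilon^2)=0$. A stationary point of the concave function $\log\Phi$ is a global maximum, so $\Phi\le\Psi(\varepsilon)^2$ on $J$. ∎

## II. Proof of Theorem 2

Part (i) is (16). For part (ii), write $g=g_\rho$ and $W_k'=W_k+\Delta_k^\xi$, and consider
$$\Lambda(\Delta)=h_m^T\big(M(w+\Delta)-M(w)\big)\xi .$$
Since $\xi\in\mathcal E$, we have $\Lambda(\Delta)\le S_\rho(w)^{1/2}$ whenever $\|\Delta\|\le\rho$. Equality holds at $\Delta^\xi$, by the formula in the proof of Lemma 1 and equality in (11). By the Lagrange multiplier rule, $\nabla\Lambda(\Delta^\xi)$ is a multiple of $\Delta^\xi$.

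The $k$th block of this gradient is
$$\|\xi\|(g+\delta)^{k-1}\,q_kh_{k-1}^T,\qquad q_k=(W_m'\cdots W_{k+1}')^Th_m .$$
So $q_k$ is a multiple of $h_k$. Since $q_k^Th_k=(g+\delta)^{m-k}$, we get $q_k=(g+\delta)^{m-k}h_k$ for $1\le k\le m$. For $k\ge2$, the identity $q_{k-1}=W_k'^Tq_k$ now gives $W_k'^Th_k=(g+\delta)h_{k-1}$. Subtracting $(\Delta_k^\xi)^Th_k=\delta h_{k-1}$ proves the claim. ∎

## III. Proofs of Theorem 3 and Corollary 1

### III.1 Theorem 3

Let $\rho<\rho'$, and take critical inputs at these radii, with parameters $(a,b,g)$ and $(a',b',g')$. With $\delta'=\rho'/\sqrt m$, their optimality gives
$$b\,\Psi(\delta/g)\ge b'\,\Psi(\delta/g'),\qquad b'\,\Psi(\delta'/g')\ge b\,\Psi(\delta'/g).\tag{S1}$$
Multiplying, we find $R(1/g')\ge R(1/g)$, where $R(t)=\Psi(\delta't)/\Psi(\delta t)$. The polynomial $\Psi$ has nonnegative coefficients, at least two of them nonzero. So $s\mapsto\log\Psi(e^s)$ is strictly convex, and $R$ is strictly increasing. Hence $g'\le g$.

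Suppose that $g'=g$. Then (S1) gives $b'=b$, so one input $\xi=\Sigma^{1/2}z$, $\|z\|\le1$, is critical at both radii. Let $L$ and $L'$ be the matrices on the left of (13) at the two radii. Both are $\preceq I$, and $z^TLz=z^TL'z=1$. Thus $Lz=L'z=z$.

By (12), $\theta$ is strictly increasing, so the coefficient pairs defining $L$ and $L'$ are linearly independent. It follows that $z$ is an eigenvector of both $\Sigma$ and $Z^TZ$, with $\|Zz\|=b>0$. When no such vector exists, $g_\rho$ is therefore strictly decreasing.

Finally, if $w\in\Omega_\rho$, Theorem 2 gives $W_mW_m^Th_m=g_\rho^2h_m$, with $h_m$ in the range of $T$. Eigenvectors for distinct eigenvalues are orthogonal, so this can occur for at most $\operatorname{rank}T$ values of $g_\rho$. ∎

### III.2 Corollary 1

(i) As $\rho\to0$, we have $\psi_\rho(a,b)/\rho\to\sqrt m\,a^{1/m}b^{1-1/m}$ uniformly on bounded sets. So (3) and (9) show that the stated value is a lower bound at every $w\in\Omega$. By Theorem 3 and the bound $g_\rho\le\|T\|_2^{1/m}$, the gains converge to some $g_0>0$. Since (3) is uniform on bounded sets,
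$$\lambda_{\max}(H_{w(g_0)})=\lim_{\rho\to0}2S_\rho(w(g_\rho))/\rho^2,$$
which equals the stated value.

(ii) By (9), such a minimum exists if and only if $\psi_\rho(\|\xi\|,\|T\xi\|)\le c$ for every nonzero $\xi\in\mathcal E$. Solving for $\rho$ gives the formula.

(iii) Let $b=\|Z\|_2$, and let $a_\pm>0$ be as in Theorem 4. By monotonicity of $\psi_\rho$, the value (9) lies between $\psi_\rho(a_-,b)^2$ and $\psi_\rho(a_+,b)^2$. For fixed $a>0$, we have $\psi_\rho(a,b)=b\,\Psi(\varepsilon)$ with $\varepsilon=\frac{\rho}{\sqrt m}(1+O(1/m))$. The claim follows from $m\log(1+\varepsilon)=\rho\sqrt m-\rho^2/2+o(1)$. ∎

## IV. Proof of Theorem 4

Here let $r=\min\{\operatorname{rank}Z,\,d_1,\dots,d_{m-1}\}$ and $b=\|Z\|_2$. By the Eckart–Young theorem, the best approximations of $Z$ of rank at most $r$ in Frobenius norm are its truncated singular value decompositions $Z_r$. Their rows lie in the range of $\Sigma$, so each is realized by the network. Hence $w\in\Omega$ if and only if $M(w)\Sigma^{1/2}=Z_r$ for some such truncation. Writing $F=(M(w+\Delta)-M(w))\Sigma^{1/2}$, we then have
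$$\ell(w+\Delta)-\ell(w)=\|F\|_F^2-2\langle Z-Z_r,F\rangle .\tag{S2}$$

**Lower bound.** Let $w\in\Omega$. Let $v$ be the first right singular vector in its truncation, and put $\xi=\Sigma^{1/2}v$. Then $\|\xi\|\ge a_-$ and $\|M(w)\xi\|=b$. For $\Delta=\Delta^\xi$, Lemma 1 places the range of $F$ inside that of $Z_r$, so the inner product in (S2) vanishes. The same lemma gives $\|F\|_F\ge\|Fv\|\ge\psi_\rho(a_-,b)$.

**Upper bound.** Fix a truncation $Z_r$, and let $P$ and $Q$ be the orthogonal projections onto its column and row spaces. Define $w$ by (7), with $g=(b/a_+)^{1/m}$ and with the columns of $V_m$ spanning the range of $P$. Then $M(w)\Sigma^{1/2}=PZ=Z_r$, so $w\in\Omega$. This point does not depend on $\rho$.

Given $\|\Delta\|\le\rho$, put $\varepsilon_k=\|\Delta_k\|_F/g$ and normalize the factors:
$$N_1=\frac{W_1\Sigma^{1/2}}{ga_+},\quad D_1=\frac{\Delta_1\Sigma^{1/2}}{ga_+},\qquad N_k=\frac{W_k}g,\quad D_k=\frac{\Delta_k}g\quad(k\ge2).$$
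Then $\|N_k\|_2=1$, $\|D_k\|_F\le\varepsilon_k$, $PN_m=N_m$ and $N_1Q=N_1$. Also $F=bE$, where
$$E=(N_m+D_m)\cdots(N_1+D_1)-N_m\cdots N_1 .$$
Write $P^\perp=I-P$ and $Q^\perp=I-Q$, and set
$$p=\|PD_m\|_F,\quad p'=\|P^\perp D_m\|_F,\quad q=\|D_1Q\|_F,\quad q'=\|D_1Q^\perp\|_F,\quad c=\prod_{1<k<m}(1+\varepsilon_k).$$
The four blocks of $E$ satisfy
$$
\begin{aligned}
\|PEQ\|_F&\le c(1+p)(1+q)-1, &\qquad \|PEQ^\perp\|_F&\le c(1+p)q',\\
\|P^\perp EQ\|_F&\le cp'(1+q), &\qquad \|P^\perp EQ^\perp\|_*&\le cp'q',
\end{aligned}
$$
where $\|\cdot\|_*$ is the nuclear norm. The first bound is (15). In the other three blocks the unperturbed product vanishes, and we bound the perturbed product factor by factor. For the last block we use $\|AB\|_*\le\|A\|_F\|B\|_F$.

The residual satisfies $Z-Z_r=P^\perp(Z-Z_r)Q^\perp$ and $\|Z-Z_r\|_2\le b$. Hence (S2), divided by $b^2$, is at most
$$\big(c(1+p)(1+q)-1\big)^2+c^2(1+p)^2q'^2+c^2p'^2(1+q)^2+c^2p'^2q'^2+2cp'q'.$$
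With the complex numbers $\zeta=p+\mathrm ip'$ and $\omega=q+\mathrm iq'$, this expression is exactly $|c(1+\zeta)(1+\omega)-1|^2$. Since $|\zeta|\le\varepsilon_m$, $|\omega|\le\varepsilon_1$ and $c\ge1$, the triangle inequality and (5) give
$$|c(1+\zeta)(1+\omega)-1|\le\prod_{k=1}^m(1+\varepsilon_k)-1\le\Psi(\delta/g).$$
Thus $S_\rho(w)\le b^2\Psi(\delta/g)^2=\psi_\rho(a_+,b)^2$.

The right side of (9) lies between the two bounds, so all three agree when $a_-=a_+$. The Hessian formula follows by applying (3) to both bounds. ∎

## V. Proof of Theorem 5

**Lower bound.** Suppose that $\ell(w)=0$, and fix $i$. Define $h_k$, $\gamma_k$ and $\Delta^{x_i}$ as in (8), with $\phi(W_kh_{k-1})$ in place of $W_kh_{k-1}$ for $k<m$. All gains are positive because $y_i\neq0$.

For $k<m$, the vector $h_k$ is nonnegative and is supported on the coordinates where $W_kh_{k-1}$ is positive. Therefore
$$\phi\big((W_k+\Delta_k^{x_i})h_{k-1}\big)=\phi(W_kh_{k-1}+\delta h_k)=(\gamma_k+\delta)h_k .$$
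By positive homogeneity, the perturbed output on $x_i$ is $\|x_i\|\prod_k(\gamma_k+\delta)\,h_m$, while $y_i=\|x_i\|\prod_k\gamma_k\,h_m$. By (4), their distance is at least $\psi_\rho(\|x_i\|,\|y_i\|)$. This proves (17).

**Upper bound.** Assume A2, which implies that the inputs are nonzero. Put $g_i=(\|y_i\|/\|x_i\|)^{1/m}$. For a constant $C>\rho$, define the weights as follows.

- Row $i\le n$ of $W_1$ is $g_ix_i^T/\|x_i\|+Cs_i^T$. Any further rows equal $C\sum_js_j^T$.
- For $1<k<m$, the entry $(i,i)$ of $W_k$ is $g_i$ for $i\le n$. All other entries are $-C$.
- Column $i\le n$ of $W_m$ is $g_iy_i/\|y_i\|$. Any further columns are zero.

By A2, we can choose $C$ so large that, for all $\|\Delta\|\le\rho$ and all $i$, every first-layer neuron other than $i$ has a negative pre-activation on $x_i$. Since $C>\rho$, induction on the layers shows that only neuron $i$ can be active on $x_i$ in any hidden layer. In particular, $f_w(x_i)=y_i$.

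The perturbed output on $x_i$ depends only on row $i$ of $\Delta_1$, the entries $(i,i)$ of the middle $\Delta_k$, and column $i$ of $\Delta_m$. Let $\delta_{1,i},\dots,\delta_{m,i}$ be their norms, and put $\rho_i^2=\sum_k\delta_{k,i}^2$. Different examples use disjoint parameters, so $\sum_i\rho_i^2\le\rho^2$.

This output is $\|x_i\|$ times a product of $m$ factors, of which the first $m-1$ are scalars. Each factor has norm $g_i$ when $\Delta=0$. Since $\phi$ is 1-Lipschitz, the $k$th factor moves by at most $\delta_{k,i}$. By (15) and (5),
$$\|f_{w+\Delta}(x_i)-y_i\|\le\psi_{\rho_i}(\|x_i\|,\|y_i\|)\le\frac{\rho_i}{\rho}\,\psi_\rho(\|x_i\|,\|y_i\|).$$
The second inequality holds because (6) is a polynomial in the radius with nonnegative coefficients and no constant term. Squaring and averaging over $i$ shows that $w$ attains (17).

**The Hessian.** Letting $\rho\to0$ in (17) shows that (18) is a lower bound at every twice differentiable global minimum. The network constructed for $\rho=1$ attains (17) for all $\rho\le1$. All its hidden pre-activations on the data are nonzero, so the loss is smooth near it. Its top Hessian eigenvalue therefore equals (18). ∎
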